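# The Multi-Power Law Is Minimized by Step Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Loss curve laws allow a learning rate schedule to be designed by minimizing a formula. For the Multi-Power Law of Luo et al. (2025), numerical minimization gave a stable phase followed by a power decay, and later theory recovered this shape in related models. In this paper, we analyze the minimization problem for the law itself and find that its solution is a staircase. Over $T$ steps, every local minimizer uses only $O(\log T)$ distinct learning rates. Every global minimizer converges, away from its endpoints, to geometric step decay with an explicit ratio. For the published parameters, each such drop divides the learning rate by about 4 to 8. The cause is the exponent $\gamma$, through which the law rewards one large drop over many small ones. Removing this reward gives a law that we minimize in closed form, and its solution agrees with the reported smooth schedule. Finally, we show that the staircase's advantage cannot be realized by the diffusion model of SGD, even on nonconvex landscapes.

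## 1 Introduction

A pretraining run is too expensive to repeat for many learning rate (LR) schedules. An alternative is to fit a formula for the final loss on a few runs and then optimize the formula. The Multi-Power Law (MPL) of Luo et al. (2025) is used in this way. For a schedule $\eta_0\ge\eta_1\ge\dots\ge\eta_T\ge0$ with fixed peak $\eta_0$, it predicts

$$
\mathcal L(\eta)=L_0+A(S_1+S_W)^{-\alpha}-B\sum_{k=1}^T(\eta_{k-1}-\eta_k)\,G(\eta_k^{-\gamma}S_k), \tag{1}
$$

where $S_k=\sum_{t=k}^T\eta_t$, $G(x)=1-(1+Cx)^{-\beta}$, and $S_W$ is the LR sum of the warmup.

Luo et al. minimized (1) with Adam. They obtained a Warmup-Stable-Decay (WSD) schedule (Hu et al., 2024) whose decay is close to $(1-\tau)^{1.5}$ in normalized time $\tau$. Li et al. (2026) and Bordelon and Mori (2026) then derived optimal schedules of this shape for linear models.

In those models, however, the response to an LR drop depends only on the remaining LR sum. This corresponds to $\gamma=0$, whereas the fitted values of $\gamma$ lie between $0.52$ and $0.65$. We therefore ask: *Which schedule actually minimizes the Multi-Power Law, and is it smooth at all?*

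**Our Contribution: A Staircase Law.** For every $\gamma\in(0,1)$, the minimizer is a step decay schedule. As $T$ grows, the ratio of consecutive LRs tends to the unique minimizer $r_*\in(0,1)$ of

$$
f(r)=\frac{(1-r)\,r^{-a}}{1-r^{\kappa}},\qquad a=\frac{\beta(1-\gamma)}{1+\beta},\quad b=\frac{\beta}{1+\beta},\quad \kappa=1-a-b. \tag{2}
$$

This ratio depends only on $\beta$ and $\gamma$. We prove four results.

1. Every local minimizer of (1) has $O(\log T)$ drops. For $\gamma=0$, in contrast, a local minimizer drops at every step once its decay has begun (Theorem 1).
2. Global minimizers have $\Theta(\log T)$ drops, with limiting LR ratio $r_*$ and limiting stage-length ratio $r_*^\kappa$. For $\alpha<\beta$ we also find the optimal loss with its leading constant (Theorem 2).
3. A version of the law that treats large and small drops alike has a closed-form minimizer. For $\alpha<\beta$, this shows that gradual schedules lose an explicit constant factor in cooldown cost under (1) (Theorem 3).
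4. In the diffusion model of SGD, a staircase whose loss is still falling at the end is never optimal (Theorem 4).

Theorems 1 and 2 concern the original discrete problem, with no continuous-time approximation.

## 2 Preliminary

**Parameters.** We fix $A,B,C,\alpha,\eta_0,S_W>0$, $\beta\in(0,1]$ and, unless stated otherwise, $\gamma\in(0,1)$. This covers the three fits tabulated by Luo et al. and gives $\kappa\in(0,1)$. If $\eta_k=0$, the argument of $G$ is taken to be $0$. Since $\eta_k^{-\gamma}S_k\le T\eta_k^{1-\gamma}$, the law is then continuous and has a minimizer. We set $f(1)=1/\kappa$ by continuity and write $f_*=f(r_*)$.

**Stages.** A positive schedule consists of $n_0\ge0$ steps at $h_0=\eta_0$, followed by $n_j\ge1$ steps at $h_j$ for $j=1,\dots,m$, where $h_0>h_1>\dots>h_m=\eta_T$. Put $h_{m+1}=0$ and

$$
\Delta_j=h_{j-1}-h_j,\qquad r_j=h_j/h_{j-1},\qquad s_j=\sum_{i=j}^m n_ih_i .
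$$

Drop $j\in\{1,\dots,m\}$ is *interior* if $n_{j-1}\ge1$. Only a drop at the very first step fails to be interior.

**Cooldown Cost.** Define

$$
\psi(s)=\tfrac AB(s+S_W)^{-\alpha},\qquad F(h,s)=(1+Ch^{-\gamma}s)^{-\beta},
$$

and let $F_j=F(h_j,s_j)$ and $F_{m+1}=1$. Then $\mathcal L=L_0-B\eta_0+B\mathcal E$, where

$$
\mathcal E=\psi(s_0)+\sum_{j=1}^{m+1}\Delta_jF_j. \tag{3}
$$

We call $R=\mathcal E-\psi(\eta_0T)$ the *cooldown cost*. It measures the gap to an ideal run that keeps the full LR sum $\eta_0T$ and also collects the full loss reduction.

**Asymptotic Notation.** Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the fixed parameters. The symbol $\sim$ means that the ratio tends to $1$.

## 3 The Multi-Power Law Induces Step Decay

### 3.1 Our Approach: Pricing Each Drop

We first explain informally where (2) comes from. Summation by parts gives

$$
T=\frac{s_0}{\eta_0}+\sum_{j=1}^m\frac{\Delta_js_j}{h_jh_{j-1}}.
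$$

If each training step has a price $\mu$, the variables $s_j$ decouple: each minimizes $F(h_j,s)+\mu s/(h_jh_{j-1})$. In the power-law range of $F$, this minimum is proportional to $h_j^{-a}h_{j-1}^{-b}$. So drop $j$ costs a fixed multiple of

$$
\Delta_j\,h_j^{-a}h_{j-1}^{-b}=(h_{j-1}^\kappa-h_j^\kappa)\,f(r_j). \tag{4}
$$

The weights on the right telescope, so each drop should minimize $f$. Gradual decay corresponds to $r=1$, which is the minimizer only when $\gamma=0$.

The proof must also handle integer stage lengths, the nonconvexity of (3), and drops too small to affect the leading order of the loss.

### 3.2 Main Theorems

The first theorem holds at every horizon. It is proved in Appendix A.

**Theorem 1 (Local minimizers).** *Every local minimizer of (1) over nonincreasing schedules is positive and satisfies*

$$
n_jh_j>\gamma\,s_j\qquad(2\le j\le m).
$$

*If $m\ge2$, then*

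$$
(1-\gamma)^{m-2}\,\eta_0T\ \ge\ \left(\frac{|\psi'(\eta_0T)|}{\beta C}\right)^{1/(1-\gamma)}.
$$

*In particular, $m=O(\log T)$. If instead $\gamma=0$, every local minimizer is positive and has $n_1=\dots=n_m=1$.*

Thus every stage from the second drop onward spends more than a fraction $\gamma$ of the remaining LR sum. A long cosine, linear or power decay violates this condition, so it is not even a local minimizer.

The second theorem identifies the staircase. It is proved in Appendix B.

**Theorem 2 (Global minimizers).** *The function $f$ has a unique minimizer $r_*$ on $(0,1]$, and $r_*<1$.*

*(i) For every $\delta>0$ there are $Y$ and $T_0$ with the following property. For $T\ge T_0$, in every global minimizer of (1), every interior drop $j$ with $h_j\ge Y\eta_T$ satisfies*

$$
\left|\frac{h_j}{h_{j-1}}-r_*\right|\le\delta,\qquad \left|\frac{n_{j+1}}{n_j}-r_*^{\kappa}\right|\le\delta .
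$$

*The number of these drops is $\Theta(\log T)$.*

*(ii) Suppose that $\alpha<\beta$, and set*

$$
\varepsilon_T=\left(\frac{\alpha A}{\beta BC\,\eta_0^{\alpha}\,T^{1+\alpha}}\right)^{1/(2-\gamma)}.
$$

*Then, as $T\to\infty$, global minimizers satisfy*

$$
T-n_0\asymp T^{\frac{1+\alpha}{1+\beta}},\qquad \eta_T\asymp\varepsilon_T,\qquad R\sim(1+\beta)\,f_*\,\eta_0^\kappa\,\varepsilon_T^{1-\kappa}.
$$

## 4 How Does the Smooth Schedule Arise?

### 4.1 Setup

The law evaluates a whole drop at its lower end. Since $F$ increases in $h$, this is cheaper than passing through the intermediate LRs. Cutting the drop into infinitesimal drops that take no time replaces $\Delta_jF_j$ by $\int_{h_j}^{h_{j-1}}F(h,s_j)\,dh$.

This leads to the *split law*, defined for every nonincreasing $\eta:[0,T]\to[0,\eta_0]$ by

$$
\bar{\mathcal E}(\eta)=\psi(s(\eta_0))+\int_0^{\eta_0}F(h,s(h))\,dh,\qquad s(h)=\int_0^T\eta(t)\,\mathbf 1_{\{\eta(t)\le h\}}\,dt .
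$$

Put $\bar R=\bar{\mathcal E}-\psi(\eta_0T)$. The split law has the same parameters as (1), and the two nearly agree on gradual schedules. Indeed, $F_j\le F(h,s_j)\le(h/h_j)^{\beta\gamma}F_j$ for $h\ge h_j$. So if $\eta_k\ge(1-\delta)\eta_{k-1}$ for all $k$, then

$$
(1-\delta)^{\beta\gamma}\,\bar R\le R\le\bar R. \tag{5}
$$

### 4.2 Main Theorem

For $h\ge\varepsilon>0$ and $y=h/\varepsilon$, define the increasing function

$$
\tau_\varepsilon(h)=\frac{\varepsilon^{\gamma-1}}{C}\left[\frac{1+\kappa}{\kappa}(y^\kappa-1)-\frac{\gamma}{1-\gamma}(1-y^{\gamma-1})\right].
$$

Let $\eta^\varepsilon(t)=\min\{\eta_0,\tau_\varepsilon^{-1}(T-t)\}$. This schedule ends at $\varepsilon$, and $\tau_\varepsilon(h)$ is the time left when it passes the level $h$.

**Theorem 3 (Split law).** *The split law has a minimizer, and every minimizer equals $\eta^\varepsilon$ almost everywhere for some $\varepsilon\in(0,\eta_0]$. If*

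$$
\tau_\varepsilon(\eta_0)\le T\qquad\text{and}\qquad\beta C\varepsilon^{2-\gamma}=\eta_0\left|\psi'\!\left(\int_0^T\eta^\varepsilon\,dt\right)\right|, \tag{6}
$$

*then $\eta^\varepsilon$ is the unique minimizer. If $\alpha<\beta$, then as $T\to\infty$,*

$$
\min\bar R\sim(1+\beta)\,\kappa^{-1}\,\eta_0^\kappa\,\varepsilon_T^{1-\kappa}.
$$

The proof is in Appendix C. Well above its final LR, $\eta^\varepsilon$ is a power decay with exponent

$$
\frac1\kappa=\frac{1+\beta}{1-\beta(1-\gamma)}.
$$

Setting $\gamma=0$ and $\beta=1-1/q$ recovers the exponent $2q-1$ of Li et al. (2026).

For $\alpha<\beta$, combine (5) with Theorems 2 and 3. Under the original law, the cooldown cost of the optimal staircase is asymptotically at most $\kappa f_*<1$ times that of any schedules whose relative drops tend to zero uniformly.

### 4.3 Comparison with the Published Fits

The numbers below are evaluations of our formulas at the rounded parameters of Luo et al. They involve no new training runs.

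| Model | $\alpha$ | $\beta$ | $\gamma$ | LR divisor $1/r_*$ | Length ratio $r_*^\kappa$ | Cost ratio $\kappa f_*$ (for $\alpha<\beta$) |
|---|---|---|---|---|---|---|
| 25M | 0.53 | 0.41 | 0.52 | 4.1 | 0.45 | – |
| 100M | 0.46 | 0.60 | 0.65 | 8.2 | 0.35 | 0.88 |
| 400M | 0.42 | 0.88 | 0.56 | 6.5 | 0.54 | 0.89 |

**The Closed Form Agrees with the Reported Schedule.** The 400M experiment has $A=0.66$, $B=614.3$, $C=0.16$, $\eta_0=3\times10^{-4}$, $S_W=0.324$ and $T=21840$. Solving (6) gives a decay of about 6100 steps that ends near $\eta_0/25$, with mean LR $0.40\,\eta_0$ during the decay. Luo et al. report about 6000 steps, an end below $\eta_0/20$, and the profile $(1-\tau)^{1.5}$, whose mean is $0.40$.

**Two Drops Already Score Better.** The smooth schedule above has $B\mathcal E\approx0.365$. The schedule with 17690 steps at $\eta_0$, 2900 at $\eta_0/5$ and 1250 at $\eta_0/20$ has $B\mathcal E\approx0.360$. The gap is about the size of the law's reported mean absolute error.

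## 5 Can Training Realize the Advantage of the Staircase?

The MPL makes two predictions about its minimizer. No other decaying schedule is better, and the loss is still falling at the end, since extra time at the final LR increases every $S_k$. We show that these predictions are incompatible in the diffusion model of SGD (Li et al., 2017):

$$
d\theta_t=-\eta(t)\,v(\theta_t)\,dt+\eta(t)\,\sigma(\theta_t)\,dW_t,\qquad\theta_0\in\mathbb R^d\text{ fixed}.
$$

We assume that $v$ and $\sigma$ are smooth, with bounded derivatives of every positive order. The loss $\ell$ belongs to the class $\mathcal C$ of smooth functions whose derivatives of all orders grow at most polynomially. SGD corresponds to $v=\nabla\ell$. No convexity is assumed.

**Theorem 4 (Staircases can be improved).** *Let $\eta$ be a positive nonincreasing step function on $[0,T]$ with finitely many pieces and a jump in $(0,T)$. Suppose that $t\mapsto\mathbb E\,\ell(\theta_t)$ has negative left derivative at $T$. Then some nonincreasing schedule with the same horizon, first LR and last LR has strictly smaller expected final loss.*

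The proof is in Appendix D. The theorem suggests that the preference for staircases is an artifact of formula (1), and that the split law is the safer objective for schedule design.

## 6 Related Work

**Schedule-Aware Loss Laws.** Tissue et al. (2024) proposed the Momentum Law, and Luo et al. (2025) proved that its minimizers collapse from the peak LR in at most two steps. For their own law they gave numerical minimizers. They also noted that their quadratic analysis does not produce the factor $\eta_k^{-\gamma}$. Li et al. (2025) derived a functional scaling law for kernel regression, which Wang et al. (2026) extended to SignSGD.

**Optimal Schedules.** The closest results are those of Li et al. (2026) and Bordelon and Mori (2026). Both find power decay on easy tasks and WSD on hard tasks, and Li et al. present this as support for the numerical profile of Luo et al. Our condition $\alpha<\beta$ and the decay length in Theorem 2(ii) correspond to their hard regime, and Theorem 3 extends their decay profile to $\gamma>0$. The staircases of Theorems 1 and 2 do not occur in their models. Lemma 4 below is a discrete counterpart of the conservation law used by Bordelon and Mori. Theorem 4 follows the idea of the Weierstrass–Erdmann corner conditions (Gelfand and Fomin, 1963).

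**Step Decay.** Ge et al. (2019) proved that geometric step decay is nearly optimal for least squares. Jain et al. (2019) obtained optimal last-iterate rates by shrinking both the LR and the stage length geometrically. Bi et al. (2024) pretrained language models with two drops. In these works the staircase is a design choice. Here it is forced by exact minimization over all nonincreasing schedules.

## 7 Conclusions

The minimizers of the Multi-Power Law are staircases, and their limiting ratio is determined by two exponents of the law. The smooth schedule associated with the law agrees with the minimizer of its split version.

Our analysis has three limits. Theorem 2 does not describe the drops within a constant factor of the final LR. The leading constant of the loss is computed only for $\alpha<\beta$. Theorem 4 does not cover momentum or discrete-time effects such as the edge of stability, so whether AdamW gains anything from abrupt drops remains an experimental question. The two schedules in Section 4.3 offer a direct test.

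## Appendix A. Proof of Theorem 1

For $1\le j\le m$, put

$$
x_j=h_j^{-\gamma}s_j,\qquad z_j=\frac{Cx_j}{1+Cx_j},\qquad K_j=-\partial_sF(h_j,s_j)=\frac{\beta Ch_j^{-\gamma}}{(1+Cx_j)^{1+\beta}}.
$$

Then $s_jK_j=\beta z_jF_j$ and $\partial_hF(h_j,s_j)=\gamma s_jK_j/h_j$. Define also

$$
\Lambda_0=|\psi'(s_0)|,\qquad\Lambda_j=\Lambda_{j-1}+\Delta_jK_j .
$$

Adding LR sum to stage $j$ lowers $\mathcal E$ at rate $\Lambda_j$. We start with the first-order conditions.

**Lemma 1.** *A local minimizer is positive and satisfies*

$$
n_j\Lambda_j=F_{j+1}-F_j+\gamma\Delta_jK_js_j/h_j\qquad(1\le j\le m). \tag{7}
$$

*If $m\ge1$, then*

$$
\max\{\Lambda_0,(1-\gamma)\Lambda_m\}\le\beta Ch_m^{1-\gamma},\qquad\Lambda_m\ge G(h_m^{1-\gamma}). \tag{8}
$$

*Proof.* If the schedule has a zero, raise the first one slightly. This increases $S_1$ and decreases no term of the sum in (1), so the loss falls. Hence a local minimizer is positive.

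Each $h_j$ with $j\ge1$ can move in both directions while the stage lengths stay fixed. Setting the derivative of (3) to zero gives (7).

For $j=m$, equation (7) reads
$$
n_m(\Lambda_m-\gamma\Delta_mK_m)=G(n_mh_m^{1-\gamma}).
$$
Since $G(x)\le\beta Cx$, the first part of (8) follows. So does the second part if $n_m=1$. If $n_m\ge2$, lower only $\eta_T$ by $t\ge0$. The right derivative of $\mathcal E$ at $t=0$ is $\Lambda_m-G(h_m^{1-\gamma})$, and it must be nonnegative. ∎

*Proof for Theorem 1.* Fix $2\le j\le m$ and suppose that $\nu:=n_jh_j/s_j\le\gamma$. Replace $h_{j-1}$ by $h_{j-1}+t/n_{j-1}$ and $h_j$ by $h_j-t/n_j$. This is feasible for small $|t|$. It changes $s_j$ to $s_j-t$ and fixes every other $s_i$. Up to an affine function of $t$, the objective becomes

$$
\Big(\Delta_{j-1}-\frac t{n_{j-1}}\Big)F\Big(h_{j-1}+\frac t{n_{j-1}},s_{j-1}\Big)+\Big(\Delta_j+\frac t{n_{j-1}}+\frac t{n_j}\Big)\,\varphi\Big(\frac{t}{n_jh_j}\Big),
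$$

where $\varphi(u)=\big(1+Cx_j(1-\nu u)(1-u)^{-\gamma}\big)^{-\beta}$.

The function $F(h,s)=\big(h^\gamma/(h^\gamma+Cs)\big)^\beta$ is increasing and concave in $h$. So the first product has negative second derivative at $0$.

For the second product, put $d=\gamma-\nu\in[0,\gamma)$. Differentiation gives

$$
\varphi'(0)=-\beta z_jF_j\,d\le0,\qquad
\varphi''(0)=\beta z_jF_j\big[(1+\beta)z_jd^2-2\gamma d-\gamma(1-\gamma)\big]<0,
$$

because $(1+\beta)z_jd\le2\gamma$. The second product therefore also has negative second derivative, which contradicts local minimality.

Hence $s_{j+1}<(1-\gamma)s_j$ for $2\le j\le m$, and so $h_m\le s_m\le(1-\gamma)^{m-2}\eta_0T$. By (8), $\beta Ch_m^{1-\gamma}\ge\Lambda_0\ge|\psi'(\eta_0T)|$. This proves the bound on $m$.

Now let $\gamma=0$. Positivity follows as before. Suppose that a stage $j\ge1$ occupies steps $k,\dots,l$ with $k<l$. Raise $\eta_k$ and lower $\eta_l$ by $t\ge0$. With $H=1-G$, the right derivative of $\mathcal E$ at $0$ is

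$$
\big[H(S_k-h_j)-H(S_k)\big]-\big[H(S_l-h_j)-H(S_l)\big].
$$

This is negative, because $H$ is strictly convex and $S_l<S_k$. So no such stage exists. ∎

## Appendix B. Proof of Theorem 2

We first construct geometric staircases for comparison. We then derive the stationarity equations of a global minimizer and compare its tails with these staircases.

### B.1 Geometric Staircases

Define

$$
P(r)=ar^{b-1}+(1-a)r^b,\qquad Q(r)=(1-b)r^{-a}+br^{1-a}.
$$

Note that $P(1)=Q(1)=1$ and $P(0^+)=f(0^+)=\infty$.

**Lemma 2.** *The function $f$ has a unique minimizer $r_*$ on $(0,1]$, and $r_*<1$. Moreover, $P(r_*)=Q(r_*)=\kappa f_*<1$, and $P$ is strictly decreasing on $(0,r_*]$.*

*Proof.* We have

$$
\log f(e^{-2u})=-\gamma bu+\log\sinh u-\log\sinh\kappa u .
$$

Its second derivative is $\kappa^2/\sinh^2\kappa u-1/\sinh^2u>0$. Its first derivative tends to $-\gamma b<0$ at $0$ and to $2a>0$ at infinity. This proves the first claim and gives $f_*<f(1)=1/\kappa$.

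Direct calculation gives

$$
Q-r^\kappa P=\kappa(1-r^\kappa)f,\qquad(1-r^\kappa)^2f'=r^{\kappa-1}(Q-P),\qquad Q'=r^\kappa P'.
$$

The first two identities yield $P(r_*)=Q(r_*)=\kappa f_*$. Since $P-Q$ vanishes at $r_*$ and at $1$, the third identity and Rolle's theorem give a zero of $P'$ in $(r_*,1)$. Finally, $P'(r)=r^{b-2}[b(1-a)r-a(1-b)]$ is negative to the left of its only zero. ∎

For the *tail* after stage $j\ge0$, define

$$
N_j=\sum_{i=j+1}^{m+1}\Delta_iF_i,\qquad D_j=\sum_{i=j+1}^m\frac{\Delta_is_i}{h_ih_{i-1}}.
$$

These depend only on $h_j$ and the later stages. Summation by parts gives

$$
\sum_{i=j}^mn_i=\frac{s_j}{h_j}+D_j. \tag{9}
$$

**Lemma 3.** *Let $\varepsilon\to0$ and $y=h/\varepsilon\to\infty$, and put $\mu=\beta C\varepsilon^{2-\gamma}$. There is a tail below the level $h$, with integer stage lengths, whose quantities $N',D'$ and total LR sum $s'$ satisfy*

$$
N'\le(1+o(1))\,\varepsilon f_*y^\kappa,\qquad\mu D'\sim\beta\varepsilon f_*y^\kappa,\qquad s'\sim C^{-1}\varepsilon^\gamma r_*^{1-a}y^{1+\kappa}.
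$$

*Its length is $s'/h+D'\asymp\varepsilon^{\gamma-1}y^\kappa$.*

*Proof.* In this proof, indices refer to the new tail. Use the levels $h_i=\varepsilon y_i$ with $y_i=r_*^iy$, up to the last index $M$ with $y_M\ge1$. For $1\le i\le M$, put

$$
w_i=\frac{y_i^{\gamma-1}}{y_{i-1}},\qquad\hat s_i=C^{-1}h_i^\gamma w_i^{b-1}=C^{-1}\varepsilon^\gamma r_*^{b-1}y_i^{1+\kappa},
$$

and let $\hat s_{M+1}=0$. Take $n_i=\lceil(\hat s_i-\hat s_{i+1})/h_i\rceil$. The numbers being rounded are $\gtrsim\varepsilon^{\gamma-1}\to\infty$. Hence $\hat s_i\le s_i\le(1+o(1))\hat s_i$ uniformly in $i$.

It follows that $F_i\le w_i^b$ and $\mu s_i/(h_ih_{i-1})\sim\beta w_i^b$. By the identity (4), $\Delta_iw_i^b=\varepsilon f_*(y_{i-1}^\kappa-y_i^\kappa)$. Summing over $i$ proves the estimates, since the last term of $N'$ is $h_M=O(\varepsilon)$. ∎

### B.2 Stationarity of a Global Minimizer

From now on, consider any sequence of global minimizers with $T\to\infty$. Indices may depend on $T$, and $c>0$ is a constant that may change between lines.

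Apply Lemma 3 with $h=\eta_0$. The tail has length $L\asymp\varepsilon^{-(2-\gamma)/(1+\beta)}$ and satisfies $N'\lesssim L^{-\beta}$. Choose $L\asymp T$ with $L\le T/2$, and precede the tail by a stable phase. Comparison with this schedule gives

$$
h_m\le\mathcal E\lesssim T^{-\min\{\alpha,\beta\}},\qquad s_0\gtrsim T^c. \tag{10}
$$

In particular, $m\ge1$. If $\alpha<\beta$, we may instead choose $T^{\alpha/\beta}\ll L\ll T$. This gives $\mathcal E\le(1+o(1))\psi(\eta_0T)$, so

$$
s_0\sim\eta_0T\qquad(\alpha<\beta). \tag{11}
$$

We also have

$$
n_0=0\ \Longrightarrow\ h_1\gtrsim1. \tag{12}
$$

For $\alpha<\beta$, this follows from (11) and $s_0\le h_1T$. For $\alpha\ge\beta$, it follows from $(\eta_0-h_1)(1+Ch_1^{1-\gamma}T)^{-\beta}\le\mathcal E\lesssim T^{-\beta}$.

Define $\mu=h_m\Lambda_m$, and define $\varepsilon$ by $\mu=\beta C\varepsilon^{2-\gamma}$. Put $y_j=h_j/\varepsilon$ and $w_j=y_j^{\gamma-1}/y_{j-1}$. By (8) and (10),

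$$
y_m\asymp1,\qquad\varepsilon\lesssim T^{-c},\qquad w_j\lesssim1/y_{j-1}. \tag{13}
$$

The next lemma shows that a training step has nearly the same price $\mu$ in every stage.

**Lemma 4.** *Uniformly over interior drops $j$,*

$$
h_j\Lambda_j\sim h_{j-1}\Lambda_{j-1}\sim h_jh_{j-1}K_j\sim\mu .
$$

*If $\alpha<\beta$, then $n_0\ge1$ for large $T$.*

*Proof.* Delay drop $j$ by $t\in[-1,1]$ steps. This changes $s_j$ to $s_j-th_j$, and $s_i$ to $s_i+t\Delta_j$ for $i<j$. Let $e(t)$ be expression (3) evaluated at these sums.

At $t=\pm1$ we obtain a feasible schedule whose objective is at most $e(t)$. Indeed, if a stage becomes empty, merging its two drops cannot increase (3), because $F$ is nondecreasing in $h$ and $F(h,0)=1$. Thus $e(\pm1)\ge e(0)$, and at some $t\in(-1,1)$,

$$
e'(t)=\Delta_j\big[h_jK_j(t)-\Lambda_{j-1}(t)\big]=0. \tag{14}
$$

For $1\le i\le j$, the shift changes $x_i$ by at most $h_i^{1-\gamma}$. So $K_i(t)\asymp K_i$, and more precisely

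$$
K_i(t)=(1+O(\delta_i))K_i,\qquad\delta_i=\frac{h_i^{1-\gamma}}{1+Cx_i}.
$$

Also $\Lambda_0(t)=(1+O(T^{-c}))\Lambda_0$ by (10). Therefore (14) gives $h_jK_j\asymp\Lambda_{j-1}$ for every interior $j$.

We use this rough estimate to bound $\delta_j$. We have

$$
h_j\Lambda_{j-1}\le s_j\Lambda_{j-1}\le s_0\Lambda_0+\sum_{1\le i<j}\Delta_is_iK_i\le(\alpha+\beta)\mathcal E .
$$

Hence $(1+Cx_j)^{-1-\beta}\lesssim\mathcal Eh_j^{\gamma-2}$. If $h_j\ge\mathcal E^{1/4}$, this gives $\delta_j\lesssim\mathcal E^{1/4}$. Otherwise $\delta_j\le\mathcal E^{(1-\gamma)/4}$. If drop $1$ is not interior, then $s_1=s_0$ and $\delta_1\le h_1/(Cs_0)$. In every case $\delta_j\lesssim T^{-c}$.

Now (14) improves to $h_jK_j=(1+O(T^{-c}))\Lambda_{j-1}$. Consequently,

$$
h_j\Lambda_j=h_j\Lambda_{j-1}+\Delta_jh_jK_j=(1+O(T^{-c}))\,h_{j-1}\Lambda_{j-1}.
$$

By Theorem 1 there are only $O(\log T)$ drops, so the accumulated error tends to zero. This proves the first claim.

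Finally, suppose that $\alpha<\beta$ and $n_0=0$. Drop $1$ can still be delayed by one step. For $t\in[0,1]$, (11) gives $K_1(t)\lesssim T^{-1-\beta}$ and $\Lambda_0(t)\asymp T^{-1-\alpha}$. Then $e'<0$ on $[0,1]$ for large $T$, which contradicts optimality. ∎

For interior $j$, Lemma 4 gives $(1+Cx_j)^{-1-\beta}\sim w_j$, and therefore

$$
F_j\sim w_j^b,\qquad1-z_j\sim w_j^{1-b}. \tag{15}
$$

If also $y_{j-1}\to\infty$, then $z_j\to1$ by (13), and

$$
s_j\sim C^{-1}\varepsilon^\gamma r_j^{b-1}y_j^{1+\kappa}=C^{-1}\varepsilon^\gamma r_j^{1-a}y_{j-1}^{1+\kappa}. \tag{16}
$$

**Lemma 5.** *If $j$ is interior and $y_{j-1}\to\infty$, then $y_j\to\infty$, eventually $j<m$, and $P(r_j)\sim Q(r_{j+1})$.*

*Proof.* Substituting $n_j=(s_j-s_{j+1})/h_j$ into (7) gives

$$
F_j+(\Lambda_j-\gamma\Delta_jK_j)\frac{s_j}{h_j}=F_{j+1}+\Lambda_j\frac{s_{j+1}}{h_j}.
$$

By Lemma 4, $\Lambda_j\sim h_{j-1}K_j$, and $\Lambda_j\sim h_{j+1}K_{j+1}$ if $j<m$. The subtraction on the left preserves relative accuracy, since $\gamma\Delta_j\le\gamma h_{j-1}$ and $\gamma<1$. Thus

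$$
F_j\Big[1+\beta z_j\Big(\gamma+\frac{1-\gamma}{r_j}\Big)\Big]\sim F_{j+1}\big[1+\beta z_{j+1}r_{j+1}\big],
$$

where the right side is $1$ if $j=m$.

By (15), the left side is asymptotic to $(1+\beta)y_j^{\kappa-1}P(r_j)$. The right side is at most $1+\beta$. Since $P(r)\ge ar^{b-1}$, we obtain $y_{j-1}^{1-b}\lesssim y_j^{1+a}$. So $y_j\to\infty$, and $j<m$ by (13). Applying (15) at $j+1$ now shows that the right side is asymptotic to $(1+\beta)y_j^{\kappa-1}Q(r_{j+1})$. ∎

### B.3 Comparing Tails

**Lemma 6.** *Let $j\ge0$ satisfy $n_j\ge1$ and $y_j\to\infty$. Then $\mu D_j\sim\beta N_j$. If, in addition, $j$ is an interior drop or $\liminf r_{j+1}>r_*$, then*

$$
\sum_{i=j+1}^m(y_{i-1}^\kappa-y_i^\kappa)\big(f(r_i)-f_*\big)=o(y_j^\kappa). \tag{17}
$$

*Proof.* All drops after $j$ are interior. Put

$$
V=\sum_{i=j+1}^m(y_{i-1}^\kappa-y_i^\kappa)f(r_i)\ \ge\ (1-o(1))f_*y_j^\kappa .
$$

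Equations (4), (13) and (15) give $N_j\sim\varepsilon V$. Lemma 4 gives $\mu D_j\sim\beta\sum_{i=j+1}^m\Delta_iz_iF_i$. The drops with $y_{i-1}\le y_j^{\kappa/2}$ have total size at most $\varepsilon y_j^{\kappa/2}=o(N_j)$. For the remaining drops, $z_i\to1$ uniformly. Hence $\mu D_j\sim\beta N_j$.

Suppose that (17) fails. Along a subsequence, $V\ge(1+\delta)f_*y_j^\kappa$ for some $\delta>0$. The tail of Lemma 3 with $h=h_j$ then has $N'<N_j$ and $D'<D_j$.

It also has $s'<s_j$. If $j$ is interior, this follows from the first form of (16), since $r_j^{b-1}\ge1>r_*^{1-a}$. If $\liminf r_{j+1}>r_*$, the second form of (16) at $j+1$ gives $s'<s_{j+1}<s_j$.

Substitute this tail, and adjust $n_j$ to keep the horizon equal to $T$. By (9), the new value of $s_j$ is
$$
s_j+h_j(D_j-D')>s_j>s'.
$$
So the adjusted $n_j$ is a positive integer, and every $s_i$ with $i\le j$ increases. Together with $N'<N_j$, this lowers (3), a contradiction. ∎

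*Proof for Theorem 2.* Lemma 2 gives the claim about $f$. Let $j$ be interior with $y_{j-1}\to\infty$. By Lemma 5, $y_j\to\infty$, so (17) holds. All its terms are nonnegative.

**Step 1: $r_{j+1}\to r_*$.** The first term of (17) shows that every limit point of $r_{j+1}$ is $r_*$ or $1$. Suppose that $r_{j+1}\to1$ along a subsequence.

Let $i>j$ be the first index with $r_i\le(1+r_*)/2$. It exists because $r_{m+1}=0$, and eventually $i\ge j+2$. On $[(1+r_*)/2,1]$, the function $f-f_*$ is bounded below by a positive constant. So (17) gives $y_{i-1}/y_j\to1$. In particular, $i\le m$ and $r_{i-1}\to1$.

The $i$-th term of (17) now gives $r_i\to r_*$. Lemma 5 at $i-1$ yields $P(1)=Q(r_*)$, contrary to Lemma 2.

**Step 2: $r_j\to r_*$.** Step 1 and Lemma 5 give $P(r_j)\to P(r_*)$. By Lemma 2, every limit point $\rho$ of $r_j$ lies in $[r_*,1)$. If $\rho>r_*$, Lemma 6 applies at $j-1$ along a subsequence. It gives $(1-\rho^\kappa)(f(\rho)-f_*)=0$, which is impossible.

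**Step 3: Part (i).** By Lemma 5, the same conclusion holds at $j+1$ and $j+2$. Equation (16) and $n_i=(s_i-s_{i+1})/h_i$ then give $n_{j+1}/n_j\to r_*^\kappa$.

The sequences of minimizers and indices were arbitrary, and $\eta_T\asymp\varepsilon$. This proves the existence of $Y$ and $T_0$, since otherwise there would be a violating sequence with $T\to\infty$ and $y_j\to\infty$.

By (12) and (13), the first interior drop starts from $y_{j-1}\gtrsim T^c$. By Step 2, $r_j\ge r_*/2$ as long as $y_{j-1}$ exceeds a fixed constant. So there are $\Omega(\log T)$ interior drops above $Y\eta_T$. Theorem 1 gives the matching upper bound.

**Step 4: Part (ii).** Here every drop is interior, by Lemma 4. That lemma and (11) give $\mu\sim\eta_0|\psi'(\eta_0T)|$. Hence $\varepsilon\sim\varepsilon_T$ and $\eta_T\asymp\varepsilon_T$.

By Step 2, $r_i\to r_*$ uniformly over the drops with $y_{i-1}>y_0^{\kappa/2}$. The other terms contribute at most $\varepsilon y_0^{\kappa/2}$ to $N_0$. Thus (4) and (15) give $N_0\sim\varepsilon f_*y_0^\kappa$.

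By (9), $s_0=\eta_0(T-D_0)$. Using (11) and Lemma 6,

$$
\psi(s_0)-\psi(\eta_0T)\sim\mu D_0\sim\beta N_0 .
$$

Therefore $R\sim(1+\beta)N_0$, which is the stated formula. Finally, (9) and (16) give

$$
T-n_0=s_1/\eta_0+D_0\asymp\varepsilon^{-(2-\gamma)/(1+\beta)}\asymp T^{(1+\alpha)/(1+\beta)}.\qquad∎
$$

## Appendix C. Proof of Theorem 3

Let a schedule have LR sum $S=s(\eta_0)$. Fubini's theorem gives

$$
\int_0^{\eta_0}\frac{s(h)}{h^2}\,dh=\int_{\{\eta>0\}}\Big(1-\frac{\eta(t)}{\eta_0}\Big)dt\le T-\frac S{\eta_0}, \tag{18}
$$

with equality for positive schedules.

Put $\mu=\beta C\varepsilon^{2-\gamma}$ and $y=h/\varepsilon$. The function $s\mapsto F(h,s)+\mu s/h^2$ is strictly convex. Its minimizer on $[0,\infty)$ is

$$
s_\varepsilon(h)=C^{-1}\varepsilon^\gamma\,(y^{1+\kappa}-y^\gamma)_+,
$$

and its minimizer on $[0,S]$ is $\min\{s_\varepsilon(h),S\}$.

For $h>\varepsilon$ we have $s_\varepsilon'(h)=h\tau_\varepsilon'(h)$. So the schedule $\eta^\varepsilon$ has $s(h)=\min\{s_\varepsilon(h),S(\varepsilon)\}$ for $h<\eta_0$, where $S(\varepsilon)$ is its LR sum.

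**Form of the minimizer.** Since $\tau_\varepsilon^{-1}(t)=\varepsilon\,\tau_1^{-1}(\varepsilon^{1-\gamma}t)$, the function $S(\varepsilon)$ is continuous, with $S(0^+)=0$ and $S(\eta_0)=\eta_0T$. Given a schedule $\eta$ with $S>0$, choose $\varepsilon$ such that $S(\varepsilon)=S$.

Integrate the pointwise minimality on $[0,S]$ and apply (18), which is an equality for $\eta^\varepsilon$. This gives $\bar{\mathcal E}(\eta)\ge\bar{\mathcal E}(\eta^\varepsilon)$. Equality forces the two functions $s(\cdot)$ to agree. The schedules then have the same distribution of LRs, and being monotone they agree almost everywhere.

The map $\varepsilon\mapsto\bar{\mathcal E}(\eta^\varepsilon)$ is continuous on $(0,\eta_0]$. Its limit at $0$ is $\psi(0)+\eta_0$, the value of the zero schedule, and this exceeds its value at $\eta_0$. So a minimizer exists and has the stated form.

**Sufficiency of (6).** Under (6), $\eta^\varepsilon$ has $s(h)=s_\varepsilon(h)$ for all $h<\eta_0$. For any schedule with LR sum $S$, pointwise minimality on $[0,\infty)$ and (18) give

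$$
\bar{\mathcal E}(\eta)-\bar{\mathcal E}(\eta^\varepsilon)\ge\psi(S)-\psi(S(\varepsilon))+\frac\mu{\eta_0}\big(S-S(\varepsilon)\big).
$$

Here $\mu/\eta_0=-\psi'(S(\varepsilon))$. By strict convexity of $\psi$, the right side is positive unless $S=S(\varepsilon)$. That case was treated above.

**Asymptotics.** Let $\alpha<\beta$. Uniformly for $\varepsilon\in[\varepsilon_T/2,2\varepsilon_T]$, we have $\tau_\varepsilon(\eta_0)\asymp T^{(1+\alpha)/(1+\beta)}=o(T)$. Hence $\eta_0|\psi'(S(\varepsilon))|\sim\beta C\varepsilon_T^{2-\gamma}$. By the intermediate value theorem, (6) has a solution $\varepsilon\sim\varepsilon_T$.

Since $F(h,s_\varepsilon(h))=\min\{1,y^{\kappa-1}\}$, integration gives

$$
\int_0^{\eta_0}F(h,s_\varepsilon(h))\,dh\sim\frac{\eta_0^\kappa\varepsilon^{1-\kappa}}\kappa .
$$

By equality in (18),

$$
\psi(S(\varepsilon))-\psi(\eta_0T)\sim\mu\int_0^{\eta_0}\frac{s_\varepsilon(h)}{h^2}\,dh\sim\frac{\beta\,\eta_0^\kappa\varepsilon^{1-\kappa}}\kappa .
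$$

Adding the two estimates gives the formula for $\min\bar R$. ∎

## Appendix D. Proof of Theorem 4

Measure time by the accumulated LR sum. A stage with LR $h$ then has generator

$$
\mathcal G_h=-v\cdot\nabla+\tfrac h2\operatorname{tr}(\sigma\sigma^\top\nabla^2),
$$

which is affine in $h$. Let $\Pi_u^h$ be its semigroup.

We use two standard facts that hold under our assumptions (Kloeden and Platen, 1992, Chapter 4). All moments of the process are bounded on bounded time intervals. Also, $\Pi^h_u$ preserves $\mathcal C$, with growth bounds that are uniform for bounded $u$ and $h$. Two applications of Dynkin's formula therefore give

$$
\Pi_u^h\phi=\phi+u\,\mathcal G_h\phi+O(u^2)\qquad(\phi\in\mathcal C).
$$

The remainder is at most $u^2$ times a polynomial in $|\theta|$, uniformly over functions $\phi$ with common growth bounds.

Let the jump go from $h$ to $h'<h$, and put $\bar h=(h+h')/2$. Since $\mathcal G_h+\mathcal G_{h'}=2\mathcal G_{\bar h}$,

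$$
\Pi_u^h\,\Pi_u^{h'}\phi=\Pi_{2u}^{\bar h}\phi+O(u^2).
$$

For small $u$, replace the LR by $\bar h$ on the $u$ units of LR sum on each side of the jump. The schedule remains nonincreasing. Apply the last display with $\phi$ equal to the conditional expectation of a terminal function given the state at the end of this window. It shows that the terminal expectation of each fixed function in $\mathcal C$ changes by $O(u^2)$.

The modified schedule is shorter by

$$
\frac uh+\frac u{h'}-\frac{2u}{\bar h}=c_0u,\qquad c_0=\frac{(h-h')^2}{hh'(h+h')}>0 .
$$

Spend this time at the final LR $h_m$, which restores the horizon $T$. Let $p=h_m\,\mathbb E[\mathcal G_{h_m}\ell(\theta_T)]<0$ be the final slope of the original loss curve. Apply the $O(u^2)$ comparison to both $\ell$ and $\mathcal G_{h_m}\ell$, and expand over the added time. The new expected final loss is

$$
\mathbb E\,\ell(\theta_T)+c_0\,p\,u+O(u^2).
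$$

For small $u>0$, this is strictly less than $\mathbb E\,\ell(\theta_T)$. ∎
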